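# A short proof of the quasi-Monte Carlo error bound for the Marshall–Olkin algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambou, Hofert and Lemieux bound the error of quasi-random Marshall–Olkin sampling of an Archimedean copula by a multiple of $(\log n)D^*(P_n)$. We derive this bound from a change of coordinates, the product rule and Fubini's theorem. The proof needs no condition on the point set or on the completely monotone generator, and its explicit constant does not depend on the copula. One hypothesis of the original statement has to be corrected. For a continuous mixing variable, it asks for derivatives of the integrand up to order $d$, whereas its proof involves order $d+1$. We show that the statement is false with order $d$, and determine the best exponent available under that assumption.

## 1 Introduction

Prices and risk figures in finance and insurance are often expectations of a function of $d$ dependent risks. Once the marginal quantile functions are absorbed into the integrand, such a quantity becomes $\mathbb E[\Psi(\mathbf U)]$, where $\mathbf U$ follows a copula $C$. Suppose that $\phi_C$ turns uniform vectors into samples from $C$. A quasi-Monte Carlo method applies it to a well-spread point set $P_n=\{\mathbf v_1,\dots,\mathbf v_n\}$, with error

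$$
\operatorname{err}_n(\Psi)=\frac1n\sum_{i=1}^n\Psi(\phi_C(\mathbf v_i))-\mathbb E[\Psi(\mathbf U)].
$$

For Archimedean copulas, the usual choice of $\phi_C$ is the algorithm of Marshall and Olkin (1988), which uses $d+1$ uniforms per sample. The central theoretical result of Cambou et al. (2017) is that, for this algorithm and smooth $\Psi$,

$$
|\operatorname{err}_n(\Psi)|\le K(\log n)D^*(P_n),\tag{1}
$$

where $D^*$ is the star discrepancy and $K$ does not depend on $n$. Their Proposition 4 treats continuous mixing variables, and their Proposition 5 treats discrete ones.

The argument in the continuous case expands the derivatives of $\Psi\circ\phi_C$ by the multivariate Faà di Bruno formula of Constantine and Savits (1996). It sorts the terms into three cases, follows the sign change of an expression in the generator, and then appeals to results on improper integrals due to Sobol' (1973) and Hartinger et al. (2004). Basu and Owen (2016) apply the same formula to general transformations. We know of no other proof of (1).

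From Cambou et al. (2017) we keep the plan of composing $\Psi$ with $\phi_C$ and cutting off the boundary of the cube. The simplification comes from working in coordinates where the $j$th output is $g(s+y_j)$ for a single distribution function $g$. There, every derivative we need is dominated by products of integrable univariate functions, and $\log n$ appears as the length of an interval. The Faà di Bruno formula, the three cases, the sign analysis and the results on improper integrals are no longer needed.

Section 2 recalls what we use about discrepancy, and Section 3 introduces the coordinates. Section 4 proves (1) and explains why the order of smoothness in the original statement must be raised by one. Section 5 concludes. The main proof is given in full in the text; the remaining proofs are in the appendix.

## 2 Quasi-random numbers

### 2.1 Discrepancy

We write points of $[0,1)^{d+1}$ as $\mathbf v=(v_0,\dots,v_d)$. A *box* is a product of intervals of any kind. For a finite signed measure $\mu$ on the cube, let

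$$
\delta(\mu)=\sup_{B\text{ a box}}|\mu(B)|.
$$

Let $\lambda$ be Lebesgue measure and $\lambda_n$ the empirical measure of $P_n$, with points counted by multiplicity. The *star discrepancy* $D^*(P_n)$ is the supremum of $|\lambda_n(B)-\lambda(B)|$ over the boxes $B=[\mathbf 0,\mathbf z)$. We have

$$
\frac1{2n}\le D^*(P_n)\le\delta(\lambda_n-\lambda)\le2^{d+1}D^*(P_n).\tag{2}
$$

The first inequality holds because $z\mapsto\lambda_n(\{v_0<z\})-z$ has a jump of size at least $1/n$. The last follows by inclusion–exclusion for half-open boxes, and by taking limits for the others.

### 2.2 The Koksma–Hlawka inequality on a box

For a set $J$ of indices, $\partial_J$ denotes differentiation once in each variable indexed by $J$. Let $R=\prod_{j=0}^d[a_j,b_j]$, and let $f$ have continuous derivatives $\partial_Jf$ near $R$ for all $J\subseteq\{0,\dots,d\}$. Put $R_J=\prod_{j\in J}[a_j,b_j]$ and

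$$
I_J(f)=\int_{R_J}|\partial_Jf(\mathbf z_J,\mathbf b)|\,d\mathbf z_J .
$$

Here each variable with index $j\notin J$ is fixed at $b_j$; in particular, $I_\emptyset(f)=|f(\mathbf b)|$.

The next lemma is a form of the classical inequality of Hlawka (1961); see also Zaremba (1968) and, for general measures, Aistleitner and Dick (2015).

**Lemma 1 (Koksma–Hlawka bound in monotone coordinates).** *Let $Q\subseteq[0,1)^{d+1}$ be a box. Let $T:Q\to R$ be a map whose $j$th component is a nondecreasing function $T_j$ of $v_j$ alone. Then*

$$
\Big|\int_Qf\circ T\,d\mu\Big|\le\delta(\mu)\sum_{J\subseteq\{0,\dots,d\}}I_J(f).
$$

*Proof.* The fundamental theorem of calculus, applied in each variable, gives

$$
f(\mathbf x)=\sum_J(-1)^{|J|}\int_{R_J}\mathbf 1\{x_j\le z_j\text{ for all }j\in J\}\,\partial_Jf(\mathbf z_J,\mathbf b)\,d\mathbf z_J,\qquad\mathbf x\in R.
$$

Set $\mathbf x=T(\mathbf v)$ and integrate over $Q$. Each set $\{\mathbf v\in Q:T_j(v_j)\le z_j\text{ for all }j\in J\}$ is a box, so its $\mu$-measure is at most $\delta(\mu)$ in absolute value. ∎

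## 3 Quasi-random samples from Archimedean copulas

### 3.1 Theoretical background

By Bernstein's theorem, a completely monotone Archimedean generator has the form $\psi(t)=\mathbb E[e^{-tV}]$, where the *mixing variable* $V$ takes values in $(0,\infty)$. Let $F$ be the distribution function of $V$ and $F^-$ its quantile function. The Marshall–Olkin transformation has components

$$
\phi_{C,j}(\mathbf v)=\psi\Big(\frac{-\log v_j}{F^-(v_0)}\Big),\qquad j\in\{1,\dots,d\}.
$$

If a coordinate of $\mathbf v$ is zero, $\phi_C(\mathbf v)$ may be given any value in $[0,1]^d$. The map $\phi_C$ sends $\lambda$ to the copula $C(\mathbf u)=\psi(\sum_j\psi^{-1}(u_j))$; see Marshall and Olkin (1988). Hence

$$
\operatorname{err}_n(\Psi)=\int\Psi\circ\phi_C\,d(\lambda_n-\lambda).
$$

### 3.2 Logarithmic coordinates

On a logarithmic scale, the mixing variable becomes a common shift of independent Gumbel variables. This viewpoint is familiar from frailty models in survival analysis; see, e.g., Hougaard (2000).

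Let $\Lambda(y)=\exp(-e^{-y})$ be the Gumbel distribution function. Define $T(\mathbf v)=(s,y_1,\dots,y_d)$ by the nondecreasing substitutions

$$
s=\log F^-(v_0),\qquad y_j=\Lambda^{-1}(v_j)=-\log(-\log v_j).
$$

With $g(x)=\psi(e^{-x})\in(0,1)$, we have $\phi_{C,j}(\mathbf v)=g(s+y_j)$. Thus $\Psi\circ\phi_C=f\circ T$ on $(0,1)^{d+1}$, where

$$
f(s,\mathbf y)=\Psi\big(g(s+y_1),\dots,g(s+y_d)\big).\tag{3}
$$

Observe that $g(x)=\mathbb E[\Lambda(x-\log V)]$ is an average of translates of $\Lambda$. Since $\Lambda'$ and $\Lambda''$ are bounded and continuous, we may differentiate twice under the expectation. The density $\Lambda'$ is unimodal with maximum $1/e$, so $\int|\Lambda''|=2/e$. Averaging yields

$$
0\le g'\le1,\qquad\int_{\mathbb R}g'=1,\qquad\int_{\mathbb R}|g''|\le1.\tag{4}
$$

These are the only estimates on the generator that the proof uses.

## 4 Analyzing the integration error

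### 4.1 The error bound

We consider two smoothness conditions on a measurable function $\Psi:[0,1]^d\to[-M,M]$.

- **(S1)** The derivatives $\partial_J\Psi$, $J\subseteq\{1,\dots,d\}$, are continuous on $(0,1)^d$ and bounded by $M$ in absolute value.
- **(S2)** In addition to (S1), the same holds for all $\partial_k\partial_J\Psi$, $k\in\{1,\dots,d\}$.

Fix $n\ge2$, put $\varepsilon=1/(2n)$, and let $Q=[\varepsilon,1-\varepsilon]^{d+1}$. Then $T$ maps $Q$ into

$$
R=[\log F^-(\varepsilon),\log F^-(1-\varepsilon)]\times[a,b]^d,
$$

where $a=\Lambda^{-1}(\varepsilon)$ and $b=\Lambda^{-1}(1-\varepsilon)$. From $\log(1/\varepsilon)\le1/\varepsilon$ and $-\log(1-\varepsilon)\ge\varepsilon$ we get

$$
b-a=\log\frac{\log(1/\varepsilon)}{-\log(1-\varepsilon)}\le2\log(2n).\tag{5}
$$

**Lemma 2 (Variation in logarithmic coordinates).** *Let $f$ be given by (3), and let $J\subseteq\{1,\dots,d\}$. Under (S1), $I_J(f)\le M$. Under (S2), $I_{J\cup\{0\}}(f)\le4dM\log(2n)$.*

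*Proof.* Each $y_j$ enters only one argument of $\Psi$, so

$$
\partial_Jf=(\partial_J\Psi)\prod_{j\in J}g'(s+y_j),\tag{6}
$$

with $\partial_J\Psi$ evaluated at the point in (3). By (4), the integral of $|\partial_Jf|$ over $\mathbf y_J$ is at most $M$, for every $s$. This proves the first bound.

Now put $\rho=g'+|g''|$, so that $\int_{\mathbb R}\rho\le2$. Differentiating (6) in $s$ and using $0\le g'\le1$, we find

$$
\begin{aligned}
|\partial_s\partial_Jf|
&\le M\sum_{k=1}^dg'(s+y_k)\prod_{j\in J}g'(s+y_j)+M\sum_{k\in J}|g''(s+y_k)|\prod_{j\in J\setminus\{k\}}g'(s+y_j)\\
&\le M\sum_{k=1}^d\rho(s+y_k)\prod_{j\in J\setminus\{k\}}g'(s+y_j).
\end{aligned}
$$

Integrate the $k$th term first over the $y_j$ with $j\in J\setminus\{k\}$, each of which contributes a factor of at most $1$. Next integrate over $s$, which contributes at most $2$. If $k\in J$, finally integrate over $y_k$, which contributes $b-a$. Therefore

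$$
I_{J\cup\{0\}}(f)\le2dM\max\{1,b-a\},
$$

and (5) gives the second bound. ∎

The main result follows by adding the contribution from outside $Q$.

**Proposition 1 (Error bound for an arbitrary mixing variable).** *Assume (S2). For every completely monotone generator, every $n\ge2$ and every point set $P_n\subseteq[0,1)^{d+1}$,*

$$
|\operatorname{err}_n(\Psi)|\le4^{d+2}(d+1)\,M\,(\log n)\,D^*(P_n).
$$

*Proof.* Lemmas 1 and 2 show that, for any finite signed measure $\mu$,

$$
\Big|\int\Psi\circ\phi_C\,d\mu\Big|\le2^dM\big(1+4d\log(2n)\big)\delta(\mu)+M|\mu|(Q^c).\tag{7}
$$

Take $\mu=\lambda_n-\lambda$. Since $\lambda(Q^c)\le2(d+1)\varepsilon$, it follows from (2) that

$$
|\mu|(Q^c)\le2\lambda(Q^c)-\mu(Q)\le\big(4(d+1)+2^{d+1}\big)D^*(P_n)\le4^{d+1}D^*(P_n).\tag{8}
$$

Inserting (2) and (8) into (7) gives

$$
|\operatorname{err}_n(\Psi)|\le2^{2d+1}M\big(3+4d\log(2n)\big)D^*(P_n).
$$

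The claim follows because $1\le\log(2n)\le2\log n$. ∎

**Remark 1.**

1) Proposition 4 of Cambou et al. (2017) assumes that $F$ is continuous, that $\psi'(t)+t\psi''(t)$ has at most one zero, that the first coordinates of $P_n$ are at least $1/(pn)$ for some $p\ge1$, and that $F^-(1-1/(pn))$ grows at most polynomially. Proposition 1 needs none of these conditions. It covers the Clayton, Gumbel, Frank and Ali–Mikhail–Haq families together. It also covers the Joe family, which neither of their two propositions does.

2) The order of integration in Lemma 2 is what removes the tail condition. The earlier argument integrates over the mixing variable last and arrives at $\log F^-(v)\big|_0^1$. For the Clayton and Gumbel families this diverges at both endpoints, and only the upper one is truncated there. We integrate over $s$ while the factor $\rho(s+y_k)$ is still available, so the range of $s$ plays no role.

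3) Cambou et al. (2017) write their condition on $\Psi$ and its derivatives as "$<\infty$". We read it as boundedness, which is how their proof uses it. Continuity of the highest derivatives is only a convenience. If all partial derivatives up to the relevant order exist and are bounded by $M$, one can mollify $\Psi$ near the compact subset of $(0,1)^d$ used in Lemma 2. This preserves the bounds, and the estimate on $Q$ passes to the uniform limit.

When $V$ is integer-valued, there is no need to differentiate in $s$. As in Cambou et al. (2017), one can split the cube according to the value of $V$. This recovers their Proposition 5, without its condition on $P_n$ and with no additional smoothness. The proof is in the appendix.

**Proposition 2 (Error bound for a discrete mixing variable).** *Assume (S1), and let $V$ take values in $\{1,2,\dots\}$. For every $n\ge2$ and every $P_n$,*

$$
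|\operatorname{err}_n(\Psi)|\le4^{d+1}M\Big(1+F^-\big(1-\tfrac1{2n}\big)\Big)D^*(P_n).
$$

*In particular, (1) holds if $1-F(l)\le cq^l$ for all $l\ge1$, where $c>0$ and $q\in(0,1)$.*

### 4.2 A word of caution on the order of smoothness

As printed, Proposition 4 of Cambou et al. (2017) assumes bounds on the derivatives of $\Psi$ of total order at most $d$. Condition (S2) goes beyond this only through the $d$ derivatives $\partial_k\partial_1\cdots\partial_d\Psi$. These also occur in their proof, where $\Psi\circ\phi_C$ is differentiated in all of its $d+1$ variables.

The next result shows that the printed version is false, so that no proof can do with order $d$. It also identifies what remains true. It is proved in the appendix and is not used for Propositions 1 and 2.

**Proposition 3 (Error behaviour with only $d$ derivatives).**

1) *Let $\Psi$ be bounded, with bounded continuous partial derivatives up to order $d$ on $(0,1)^d$. There is a constant $K$, depending only on $d$ and $\Psi$, such that for every completely monotone generator, every $n\ge2$ and every $P_n$,*

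$$
|\operatorname{err}_n(\Psi)|\le K\big((\log n)D^*(P_n)\big)^{d/(d+1)}.
$$

2) *For the Clayton generator $\psi(t)=1/(1+t)$, there are a function $\Psi\in C^d([0,1]^d)$ and point sets $P_n\subseteq[1/n,1-1/n]^{d+1}$ such that*

$$
D^*(P_n)\in O\big(n^{-1}\log^{(3d+8)/2}n\big)\qquad\text{and}\qquad\limsup_{n\to\infty}n^{d/(d+1)}|\operatorname{err}_n(\Psi)|=\infty.
$$

**Remark 2.** The example in part 2) violates (1), although it meets all the printed hypotheses with $p=1$. Indeed, $V$ is standard exponential, $F^-(1-1/n)=\log n$, and $\psi'(t)+t\psi''(t)=(t-1)/(1+t)^3$ has exactly one zero.

## 5 Conclusion and discussion

In logarithmic coordinates, the Marshall–Olkin algorithm is a common shift followed by one univariate distribution function. The bound (1) then rests on the three estimates in (4), which every completely monotone generator inherits from the Gumbel distribution. The total order of smoothness $d+1$ suffices for every mixing variable and cannot be lowered to $d$ in general.

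We have not tried to optimize the dependence of the constant on $d$. It would also be of interest to see whether the same coordinates simplify the variance analysis for randomized point sets.

## Appendix

### Proofs

*Proof of Proposition 2.* Let $N=F^-(1-\varepsilon)$. Since $F^-$ is nondecreasing, $Q$ is the disjoint union of the boxes

$$
Q_l=\{\mathbf v\in Q:F^-(v_0)=l\},\qquad l\in\{1,\dots,N\}.
$$

On $Q_l$ we have $\Psi\circ\phi_C=f_l\circ T$, where $f_l(s,\mathbf y)=f(\log l,\mathbf y)$ does not depend on $s$. For $J\subseteq\{1,\dots,d\}$ we therefore have $I_{J\cup\{0\}}(f_l)=0$, while (4) and (6) give $I_J(f_l)\le M$.

By Lemma 1 and (2), each $Q_l$ contributes at most $2^{2d+1}MD^*(P_n)$ to the error. By (8), the complement of $Q$ contributes at most $4^{d+1}MD^*(P_n)$. This proves the inequality. Under the tail condition, $N\le\max\{1,\lceil\log(2cn)/\log(1/q)\rceil\}$, which gives (1). ∎

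*Proof of Proposition 3, part 1).* On a bounded Lipschitz domain, every function with bounded weak derivatives of orders $0,\dots,d$ extends to a function on $\mathbb R^d$ with the same property (Stein 1970, Chapter VI, Theorem 5). Extend $\Psi$ from $(0,1)^d$ in this way.

Choose a smooth, compactly supported kernel $\kappa$ with integral $1$ and vanishing moments of orders $1,\dots,d-1$. For $0<h\le1$, let $\Psi_h$ be the convolution of the extension with $h^{-d}\kappa(\cdot/h)$ on $(0,1)^d$, and set $\Psi_h=\Psi$ on the boundary of the cube.

Taylor's formula gives $\sup|\Psi-\Psi_h|=O(h^d)$. Placing one derivative on the kernel shows that $\Psi_h$ satisfies (S2) with $M=O(1/h)$. Writing $\eta=(\log n)D^*(P_n)$, we obtain from Proposition 1 that

$$
|\operatorname{err}_n(\Psi)|=O(h^d+\eta/h).
$$

If $\eta\le1$, take $h=\eta^{1/(d+1)}$. Otherwise use $|\operatorname{err}_n(\Psi)|\le2\sup|\Psi|$. ∎

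*Proof of Proposition 3, part 2).* We perturb $\lambda$ by a wave that oscillates in all $d+1$ coordinates but depends only on the $d$ outputs. Let

$$
r=\frac{3d+4}2,\qquad\omega=\Big(\frac n{\log^{r+2}n}\Big)^{1/(d+1)},
$$

with $n$ so large that $\omega\ge4$. Implied constants below do not depend on $n$.

*Step 1: the perturbed measure.* For this generator, $g^{-1}(u)=\log(u/(1-u))$. Put $\Theta(\mathbf u)=\sum_jg^{-1}(u_j)$ and

$$
W=\Theta\circ\phi_C=d\cdot s+y_1+\dots+y_d.
$$

Under $\lambda$, the variables $-s,y_1,\dots,y_d$ are independent with distribution function $\Lambda$. For every interval $A$ and every $t\ne0$, integration by parts gives

$$
\Big|\int_Ae^{ity}\Lambda'(y)\,dy\Big|\le\frac{2\max\Lambda'+\int|\Lambda''|}{|t|}\le\frac2{|t|}.
$$

The integral of $e^{i\omega W}$ over a box $B$ is a product of $d+1$ such integrals with $|t|\ge\omega$. Hence

$$
\Big|\int_B\cos(\omega W)\,d\lambda\Big|\le(2/\omega)^{d+1}.
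$$

Let $\nu$ be the probability measure with density $(1+\cos(\omega W))/Z$, where $Z$ is the normalizing constant. The last bound shows that $|Z-1|\le(2/\omega)^{d+1}\le1/4$. It follows that $\nu\le3\lambda$ and $\delta(\nu-\lambda)=O(\omega^{-d-1})$.

*Step 2: the point set.* For every Borel probability measure on $[0,1]^m$ and every $n\ge1$, there are $n$ points whose star discrepancy with respect to that measure is at most $63\sqrt m\,(2+\log_2n)^{(3m+1)/2}/n$ (Aistleitner and Dick 2014, Theorem 1). Applying this to $\nu$ with $m=d+1$, and using inclusion–exclusion, we get points with

$$
\delta(\lambda_n-\nu)=O(n^{-1}\log^rn).\tag{9}
$$

Move each coordinate of each point to the nearest element of $[1/n,1-1/n]$, and call the result $P_n$. The preimage of a box under this operation is a box, and the two agree inside $(1/n,1-1/n)^{d+1}$. Their $\nu$-measures thus differ by $O(1/n)$, so (9) remains valid. Consequently,

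$$
D^*(P_n)\le\delta(\lambda_n-\nu)+\delta(\nu-\lambda)=O(n^{-1}\log^{r+2}n).
$$

*Step 3: the integrand.* Fix a smooth function $\chi\ge0$, compactly supported in $(0,1)^d$, with $\mathbb E[\chi(\mathbf U)]>0$. Let

$$
\Psi_n=\omega^{-d}\chi\cos(\omega\Theta).
$$

These functions form a bounded family in $C^d([0,1]^d)$, and they satisfy (S2) with $M=O(\omega)$. Apply (7) to $\mu=\lambda_n-\nu$, for which $|\mu|(Q^c)=\nu(Q^c)=O(1/n)$. With (9), this yields

$$
\int\Psi_n\circ\phi_C\,d(\lambda_n-\nu)=O\big(\omega n^{-1}\log^{r+1}n\big)=O\big(\omega^{-d}/\log n\big).
$$

On the other hand,

$$
\omega^d\int\Psi_n\circ\phi_C\,d(\nu-\lambda)=\mathbb E\big[\chi(\mathbf U)\cos^2(\omega\Theta(\mathbf U))\big]+O(\omega^{-d-1}).
$$

Since $\Theta(\mathbf U)$ has a density, the Riemann–Lebesgue lemma shows that the right-hand side tends to $\frac12\mathbb E[\chi(\mathbf U)]>0$.

For large $n$, the bounded linear functional $\operatorname{err}_n$ on the Banach space $C^d([0,1]^d)$ therefore has norm at least a positive constant times $\omega^{-d}$. As $n^{d/(d+1)}\omega^{-d}\to\infty$, the uniform boundedness principle provides a single $\Psi\in C^d([0,1]^d)$ for which $n^{d/(d+1)}|\operatorname{err}_n(\Psi)|$ is unbounded. ∎
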